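# LIMIT SHAPES OF UNIFORM PRIORS ON NETS

Claude

*Autonomous unpublished manuscript*

We consider the uniform distribution on an $\varepsilon$-net over a statistical model as $\varepsilon\to0$. For smooth parametric models this construction leads to Jeffreys' prior. We show that for monotone and for log-concave densities it concentrates exponentially fast at one explicit shape. The log-concave shape is $\cos^{3/2}x$ for the Hellinger distance and $\cos^2x$ for the total variation distance. We also obtain first-order asymptotics for the entropy of these models, a large deviation principle for the priors, and the mesh at which posterior consistency breaks down.

*Key words and phrases.* Bracketing, Jeffreys' prior, large deviations, log-concave density, metric entropy, monotone density.

**1. Introduction.** Suppose that $\mathscr P$ is a set of probability densities that is compact for a distance $d$. A prior can then be made from $d$ alone. Approximate $\mathscr P$ to within $\varepsilon$ by as few densities $q_1,\ldots,q_M$ as possible, and put
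$$\Pi_\varepsilon=\frac1M\sum_{j=1}^M\delta_{q_j}.$$
In this paper we ask what a draw from $\Pi_\varepsilon$ looks like when $\varepsilon$ is small.

Dembski (1990) proposed limits of this kind, based on maximal separated sets, as the definition of the uniform distribution on a metric space. Ghosal, Ghosh and Ramamoorthi (1997) showed that for a smooth parametric model with the Hellinger distance the limit is Jeffreys' prior, and suggested the construction as a default in nonparametric problems. See also Bornkamp (2012).

Ghosal, Ghosh and van der Vaart (2000), Section 3, build $\Pi_\varepsilon$ from a minimal set of brackets. They prove that a mixture of these priors attains the optimal rate of convergence in several models, among them the bounded monotone densities. They explain their prior mass condition as a requirement that the prior be spread evenly, while cautioning that infinite-dimensional models carry no uniform prior. The behavior of $\Pi_\varepsilon$ itself in such shape-constrained models does not seem to have been studied.

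We find that $\Pi_\varepsilon$ converges, and that the limit is degenerate. For instance, all but an exponentially small fraction of the points of *any* minimal Hellinger net over the decreasing densities on $(0,1)$ bounded by 3 lie near $3(1-x)^2$. For the log-concave densities with mean and variance in given intervals, the limit is Jeffreys' prior on the location-scale family generated by $\cos^{3/2}x$.

To prove this we need the entropy of the model, and of its small balls, up to a factor $1+o(1)$. Such precision is available for Lipschitz functions in the uniform norm [Kolmogorov and Tikhomirov (1961)] and for ellipsoids [Luschgy and Pagès (2004)]. For shape-constrained classes the results known to us give only the order. This is $\varepsilon^{-1}$ for monotone functions [Birman and Solomjak (1967), van der Vaart and Wellner (1996)]. It is $\varepsilon^{-1/2}$ for convex functions [Bronshtein (1976), Guntuboyina and Sen (2013)] and for log-concave densities [Doss and Wellner (2016), Kim and Samworth (2016)]. Kim, Guntuboyina and Samworth (2018) and Xu and Samworth (2021) give smaller upper bounds near densities that are almost log-affine. We prove that the normalized entropy converges, and determine its local value at every density up to one universal factor.

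Several ingredients are borrowed. Partitions that equalize a superadditive weight go back to Birman and Solomjak (1967). Obtaining a universal constant from self-similarity is the idea of Zador's (1982) theorem on quantization. The conclusion is analogous to the limit shape theorems for convex lattice polygons of Vershik (1994) and Bárány (1995). Unlike lattice polygons, the points of a minimal net have no explicit description, and we count them by comparison.

Section 2 contains the main results. Sections 3 and 4 identify the limit shapes, and Section 5 treats posterior distributions. Section 6 develops the comparison of entropies on which the proofs in Section 7 rest.

We fix $r\in[1,\infty)$, write $\|\cdot\|$ for the Lebesgue $L_r$-norm, and call $p^{1/r}$ the *root* of $p$. The distance is
$$d(p,q)=\|p^{1/r}-q^{1/r}\|.$$
This is the total variation distance for $r=1$ and the Hellinger distance for $r=2$. All values of $r$ give the same topology. The letters $c,C$ denote positive constants that may change from line to line.

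**2. Main results.** We treat two models together, and distinguish them by an index $k$.

- For $k=1$, $\mathscr P$ is the set of nonincreasing densities on $(0,1)$ bounded by a given $B>1$.
- For $k=2$, $\mathscr P$ is the set of log-concave densities on $\mathbb R$ with mean 0 and variance 1.

Both are compact subsets of the space $\mathscr Q$ of all densities on the sample space.

For $A\subset L_r$ let $N(\varepsilon,A)$ be the least number of closed balls of radius $\varepsilon$ that cover $A$. Let $N_{[]}(\varepsilon,A)$ be the least number of brackets $\{g:l\le g\le u\text{ a.e.}\}$ with $\|u-l\|\le\varepsilon$ that cover $A$. Let $D(\varepsilon,A)$ be the largest number of points of $A$ at mutual distances at least $\varepsilon$. We write $M$ for any of the three. For a set of densities these numbers refer to the set of roots.

For $\varepsilon<1$ choose any configuration that attains $M(\varepsilon,\mathscr P)$. Let $u_j$ be the positive parts of the centers of the balls, the upper functions of the brackets, or the separated roots. Then $\Pi_\varepsilon$ is the uniform distribution on the densities $q_j=u_j^r/\|u_j\|^r$.

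Put $\beta=r/(kr+1)$ and $\gamma=1/(k\beta)$. Define $S(p)=J(p)^\gamma$, where
$$J(p)=\int_0^1\big|(p^{1/r})'\big|^\beta\,dx\quad(k=1),\qquad J(p)=\int_{p>0}\big|p^{1/r}(\log p^{1/r})''\big|^\beta\,dx\quad(k=2).$$
The derivatives are pointwise derivatives, which exist almost everywhere. Thus jumps and kinks do not contribute.

We show in Sections 3 and 4 that $S$ has a unique maximizer $p_*$ in $\mathscr P$. For $k=1$ it is
$$p_*(x)=\frac{B(1-\theta)(1-x)^r}{1-\theta(1-x)^r},\tag{2.1}$$
where $\theta<1$ is determined by $\int p_*=1$. For $k=2$ it is the rescaling to variance 1 of
$$p_1(x)=Z^{-1}(\cos x)^{1+1/r},\qquad |x|<\pi/2,\tag{2.2}$$
where $Z$ is the normalizing constant.

THEOREM 2.1. *In both models and for each of the three constructions, for every $\delta>0$ there is $c>0$ such that, for all small $\varepsilon$,*
$$\Pi_\varepsilon\big(q:d(q,p_*)\ge\delta\big)\le\exp(-c\,\varepsilon^{-1/k}).$$

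For balls and brackets we can say how many points fall in each part of the model.

THEOREM 2.2. *Let $M=N$ or $M=N_{[]}$. There is a constant $\kappa\in(0,\infty)$, depending only on $k$, $r$ and this choice, such that*
$$\lim_{\varepsilon\to0}\varepsilon^{1/k}\log M(\varepsilon,\mathscr P)=\kappa S(p_*).\tag{2.3}$$
*For every $p\in\mathscr P$,*
$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\varepsilon^{1/k}\log M\big(\varepsilon,\{q\in\mathscr P:d(q,p)<\delta\}\big)=\kappa S(p),\tag{2.4}$$
*and the same is true with $\liminf$. Let $I=\kappa(S(p_*)-S)$ on $\mathscr P$ and $I=\infty$ elsewhere. Then $I$ has compact level sets and, for closed $F\subset\mathscr Q$ and open $O\subset\mathscr Q$,*
$$\limsup_{\varepsilon\to0}\varepsilon^{1/k}\log\Pi_\varepsilon(F)\le-\inf_FI,\qquad \liminf_{\varepsilon\to0}\varepsilon^{1/k}\log\Pi_\varepsilon(O)\ge-\inf_OI.\tag{2.5}$$

Equation (2.4) explains the difference from the parametric case. There, the number of net points near a parameter is proportional to the square root of the determinant of the Fisher information. Here it is the *logarithm* of the number that is proportional to $S(p)$, so the maximizer of $S$ takes all the mass. For $r=2$ a small neighborhood of the normal density has about 81% of the entropy of the log-concave model. The fraction for the uniform or the Laplace density tends to zero with the radius.

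We do not know the numerical value of $\kappa$, and we do not prove that a corresponding constant exists for packing numbers. The limit shape depends on neither question.

**3. Monotone densities.** As $\theta$ increases from $-\infty$ to 1, the right side of (2.1) decreases strictly from $B$ to 0 at every $x\in(0,1)$. Hence exactly one $\theta$ makes it a density. Put $\rho=\theta/(B(1-\theta))$ and $W(y)=1+\rho y^r$. This function is positive on $[0,B^{1/r}]$.

THEOREM 3.1. *For $k=1$ and every $p\in\mathscr P$,*
$$S(p)\le(1+\rho)^{1/r}\int_0^{B^{1/r}}W(y)^{-1/r}\,dy,$$
*with equality if and only if $p=p_*$.*

PROOF. Let $g=p^{1/r}$. Since $\beta/r=1-\beta$ and $\int W(g)\,dx=1+\rho$, Hölder's inequality gives
$$J(p)=\int\big(|g'|W(g)^{-1/r}\big)^\beta W(g)^{1-\beta}\,dx\le\Big(\int|g'|W(g)^{-1/r}dx\Big)^\beta(1+\rho)^{1-\beta}.$$
By monotonicity the last integral is at most $\int_0^{B^{1/r}}W^{-1/r}dy$. Equality holds throughout if and only if $g$ is absolutely continuous, decreases from $B^{1/r}$ to 0, and has $|g'|$ proportional to $W(g)^{1+1/r}$. The derivative of $yW(y)^{-1/r}$ is $W(y)^{-1-1/r}$, so the last condition says that $gW(g)^{-1/r}$ is affine. The boundary values then give $p/(1+\rho p)=B(1-\theta)(1-x)^r$, which is (2.1). □

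EXAMPLE 3.1. If $B=r+1$, then $\theta=0$. The limit shape is $2(1-x)$ for the total variation distance with $B=2$, and $3(1-x)^2$ for the Hellinger distance with $B=3$. In the second case the entropy is asymptotic to $\kappa\sqrt3/\varepsilon$.

**4. Log-concave densities.** For $k=2$ the functional $J$ is defined for every log-concave density, and is invariant under changes of location and scale. On the quantile scale its maximization becomes an extremal Sturm–Liouville problem of the type studied by Egorov and Kondrat'ev (1996). We give a direct argument that covers nonsmooth densities and the case of equality. Let $\alpha=1+1/r$, so that $\beta=1/(\alpha+1)$.

THEOREM 4.1. *Every log-concave density $p=e^{-\phi}$ satisfies*
$$r^\beta J(p)=\int p^{1-2\beta}(\phi'')^\beta\,dx\le(r+1)(\alpha Z^2)^\beta,$$
*with equality if and only if $p$ belongs to the location-scale family of* (2.2).

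PROOF. On the interior of the support put $z=\phi'/p$ and $v=\phi''/p^2$. The integral equals $\int v^\beta p\,dx$. The function $z$ is nondecreasing, being the derivative of the convex function $e^\phi$, and $z'=p(v+z^2)$ almost everywhere.

For $p_1$ these functions are, with $v_0=\alpha Z^2$,
$$z_1(t)=\alpha Z\tan t\,(\cos t)^{-\alpha},\qquad v_1(t)=v_0(\cos t)^{-2\alpha-2}.$$
They satisfy $z_1^2=\alpha v_1\sin^2t$ and $v_1^\beta\cos^2t=v_0^\beta$. The map $z_1$ is a diffeomorphism of $(-\pi/2,\pi/2)$ onto $\mathbb R$. Let $V=v_1\circ z_1^{-1}$ and $\omega=\beta V^{\beta-1}$. By concavity of $v^\beta$ and the identity $\alpha\beta=1-\beta$, for all $v\ge0$ and $z\in\mathbb R$,
$$v^\beta\le(1-\beta)V(z)^\beta+\omega(z)v=(1-\beta)v_0^\beta+\omega(z)(v+z^2),$$
with equality only at $v=V(z)$. Integration against $p$ gives
$$\int v^\beta p\,dx\le(1-\beta)v_0^\beta+\int\omega(z)z'\,dx\le(1-\beta)v_0^\beta+\int_{\mathbb R}\omega(y)\,dy.$$
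Both inequalities are equalities for $p_1$. The right side therefore equals
$$v_0^\beta Z^{-1}\int_{-\pi/2}^{\pi/2}(\cos t)^{\alpha-2}dt=\frac{\alpha}{\alpha-1}v_0^\beta=(r+1)v_0^\beta.$$

If $p$ gives equality, then $z$ is locally absolutely continuous with range $\mathbb R$, and $\phi''=e^{-2\phi}V(\phi'e^\phi)$. After a change of location and scale we have $\phi'(0)=0$ and $p(0)=1/Z$. By uniqueness for this differential equation, $p=p_1$ where both are positive. Because $z$ has full range, this set is all of $(-\pi/2,\pi/2)$, and so $p=p_1$. □

Thus $S(p_*)=2\pi$ for the total variation distance, and $S(p_*)=3^{7/4}Z/2\approx5.98$ for the Hellinger distance.

If location and scale are left free, they remain random in the limit. Let $\Theta\subset\mathbb R\times(0,\infty)$ be a compact rectangle with nonempty interior. Let $\mathscr P_\Theta$ be the set of log-concave densities whose mean and standard deviation $(\mu,\sigma)$ lie in $\Theta$.

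THEOREM 4.2. *Construct $\Pi_\varepsilon$ from $\mathscr P_\Theta$ in any of the three ways. Then $\Pi_\varepsilon$ converges weakly to the law of $\sigma^{-1}p_*((\cdot-\mu)/\sigma)$, where $(\mu,\sigma)$ has density proportional to $\sigma^{-2}$ on $\Theta$.*

The limit is Jeffreys' prior for this two-parameter family, whose Fisher information is finite because $\alpha>1$.

**5. Posterior distributions.** Let $X_1,\ldots,X_n$ be a sample from $p_0\in\mathscr P$, and let $K(p)=\int p_0\log(p_0/p)$. In this section the prior is built from brackets, and $\kappa$ is the bracketing constant.

THEOREM 5.1. *Let $\varepsilon_n\to0$ and $n\varepsilon_n^{1/k}\to\lambda\in[0,\infty]$. Put $\mathscr A=\{p_*\}$ if $\lambda=0$ and $\mathscr A=\{p_0\}$ if $\lambda=\infty$. Otherwise let $\mathscr A$ be the set of maximizers of $\kappa S-\lambda K$ over $\mathscr P$. Then, for every $\delta>0$,*
$$\Pi_{\varepsilon_n}\big(q:d(q,\mathscr A)\ge\delta\mid X_1,\ldots,X_n\big)\to0$$
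*in probability. If $\lambda<\infty$ and $p_0$ is the uniform density in $\mathscr P$, then $d(p_0,\mathscr A)>0$.*

Passing to subsequences, we see that the posterior is consistent at every $p_0\in\mathscr P$ if and only if $n\varepsilon_n^{1/k}\to\infty$. In a smooth parametric model a finer net only brings the prior closer to Jeffreys' prior. Here it acts as a penalty on densities with small $S$, and eventually the posterior settles at $p_*$ whatever the true density.

**6. Cutting and gluing.** We begin with the rules by which entropies will be compared.

LEMMA 6.1. (a) *$M(\varepsilon,A)$ is increasing in $A$ and subadditive over unions.*

(b) *$M(\varepsilon+\delta,A+A')\le M(\varepsilon,A)\,N_{[]}(\delta,A')$.*

(c) *Let $Tg(x)=\Psi(x,g(\tau(x)))$, where $\tau$ is injective and piecewise affine, and $\Psi(x,\cdot)$ is monotone and Lipschitz with constant $L|\tau'(x)|^{1/r}$. Then $M(L\varepsilon,TA)\le M(\varepsilon,A)$.*

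(d) *Let $A_1,\ldots,A_m$ be sets of functions supported on disjoint intervals. For $M=N$ or $N_{[]}$ we have $M((\sum\varepsilon_i^r)^{1/r},\sum A_i)\le\prod M(\varepsilon_i,A_i)$. Furthermore, $D(\varepsilon,\sum A_i)\ge\prod D(\varepsilon,A_i)$.*

PROOF. Part (a) is immediate. Part (b) holds because a bracket of size $\delta$ has diameter at most $\delta$. In (c) the map $T$ is $L$-Lipschitz on $L_r$, and sends $[l,u]$ into $[Tl\wedge Tu,Tl\vee Tu]$. For (d) take products of covers or of separated sets. □

In (c) the conditions on $\Psi(x,\cdot)$ are needed only on an interval containing the values that occur, since it can be continued by constants.

From now on $\varepsilon=s^{-k}$. Suppose that a set $A'$ of functions on a bounded interval can be split into $s^{O(1)}$ parts, each within uniform distance $O(s^{-3})$ of an image $TA$ as in (c), with a common constant $L$. Since $k\le2$, rules (a)–(c) give, for every $L'>L$,
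$$\log M(L's^{-k},A')\le\log M(s^{-k},A)+O(\log s).\tag{6.1}$$
This allows us to round finitely many bounded parameters at negligible cost.

Let $\mathscr C$ be the set of nondecreasing functions $f:(0,1)\to[0,1]$ if $k=1$, and the set of their primitives vanishing at 0 if $k=2$. Define
$$G(s)=\log M(s^{-k},\mathscr C),$$
with $G(s)=0$ for $s\le0$. We use the classical bound $\log N_{[]}(\varepsilon,\mathscr C)\le C\varepsilon^{-1/k}$ [van der Vaart and Wellner (1996), Theorem 2.7.5 and Corollary 2.7.10]. It gives $G(s)\le Cs$ for all three counts.

A *box* is a rectangle $(x,x+a)\times[y,y+b]$, and its *weight* is $a^{1-\beta}b^\beta$. If $\psi^{(k-1)}$ is nondecreasing and its graph over $(x,x+a)$ lies in the box, then
$$\psi(x+at)=\ell(t)+a^{k-1}bf(t),\qquad 0<t<1,\tag{6.2}$$
for some $f\in\mathscr C$. Here $\ell(t)=y$ if $k=1$, and $\ell(t)=\psi(x)+ayt$ if $k=2$. Conversely, any $f\in\mathscr C$ can be *placed in the box* by setting $\psi^{(k-1)}(x+at)=y+bf^{(k-1)}(t)$. The scaling in (6.2) multiplies $L_r$-norms by $a^{k-1+1/r}b$, which is the weight to the power $1/\beta$.

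As a first use of this, take $m$ equal squares along the diagonal of the unit square. In each of them place $f$ with either $f^{(k-1)}(t)=t$ or $f^{(k-1)}(t)=1/2$. The two choices have the same integral. The Varshamov–Gilbert bound gives $e^{cm}$ elements of $\mathscr C$ at mutual distances at least $cm^{-k}$. Hence $G(s)\ge cs$ for large $s$.

For positive $j_1,\ldots,j_m$ let $\mathscr C(j_1,\ldots,j_m)$ be the set of functions on $(0,m)$ that equal $j_i^{1/\beta}f_i(\cdot-i+1)$ on $(i-1,i)$, for arbitrary $f_i\in\mathscr C$. The next lemma shows that the entropy of this product depends essentially only on $\sum j_i$.

LEMMA 6.2. *Let $s'=(\sum j_i)^\gamma s\ge m\vee5$. For a constant $C$ depending only on $r$,*
$$G(s'-1)-Cm\log s'\le\log M\big(s^{-k},\mathscr C(j_1,\ldots,j_m)\big)\le G(s'+1)+Cm\log s'.$$

PROOF. By scaling we may assume that $\sum j_i=1$, so that $s'=s$.

For the right inequality, place $f_1,\ldots,f_m$ in consecutive diagonal squares with sides $j_i$ and left endpoints $x_i$. This gives a function $\psi\in\mathscr C$, and by (6.2)
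$$j_i^{1/\beta}f_i(t)=j_i^{1/r}\big(\psi(x_i+j_it)-\ell_i(t)\big).$$
Apart from the constants $\psi(x_i)\in[0,1]$ that occur for $k=2$, this is a map as in (c) with $L=1$. The step functions formed by these constants are covered by $s^{Cm}$ brackets of size $(s+1)^{-3}\le s^{-k}-(s+1)^{-k}$. Now apply (b).

For the left inequality, take $\psi\in\mathscr C$. Complete the graph of $\psi^{(k-1)}$ by vertical segments to a continuous curve from $(0,0)$ to $(1,1)$. Cut off consecutive boxes with opposite corners on this curve. For $i<m$ end the $i$th box when its weight reaches $j_i$ or the curve ends, and let the last box take the remainder. By Hölder's inequality the weights add up to at most 1. Hence the $i$th weight is at most $j_i$ for every $i$, including $i=m$.

Let $\delta=s^{-5r}$. Shrink the base of each box to an interval with endpoints in $\delta\mathbb Z$, discarding it if nothing remains. On the new bases write $\psi$ as in (6.2), and round $y$, $b$ and, for $k=2$, $\psi(x)$ down to $\delta\mathbb Z$. The rounded data take at most $s^{Cm}$ values, and no weight has increased. For given data, $\psi$ is therefore the image of an element of $\mathscr C(j_1,\ldots,j_m)$ under a fixed map as in (c) with $L=1$, plus a remainder. The remainder lies in $[0,3\delta]$ on the bases, and in $[0,1]$ on the rest of $(0,1)$, which has length at most $2m\delta$. All remainders thus lie in one bracket, of size
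$$3\delta+(2m\delta)^{1/r}\le s^{-3}\le(s-1)^{-k}-s^{-k}.$$
Rules (a) and (b) finish the proof. □

LEMMA 6.3. *If $M=N$ or $N_{[]}$, then $G(s)/s$ converges to a limit $\kappa\in(0,\infty)$. For all three counts, $\liminf_{s\to\infty}(G(vs)-G(us))/s>0$ whenever $0\le u<v$.*

PROOF. Let $M=N$ or $N_{[]}$. Apply Lemma 6.2 with $j_i=1/m$ and $ms$ in place of $s$, and then rule (d). This gives
$$G(ms-1)\le mG(s)+Cm\log(ms),\qquad s\ge5.\tag{6.3}$$
Fix $s_0\ge5$ and put $s_{i+1}=2s_i-1$. Iterating (6.3) with $m=2$ gives $2^{-i}G(s_i)\le G(s_0)+C\log s_0$, whence
$$\frac{G(s_i)}{s_i}\le\kappa_0:=\frac{G(s_0)+C\log s_0}{s_0-1}.$$
For large $s$ choose $s_i\in[\sqrt s,2\sqrt s]$ and $m=\lceil(s+1)/s_i\rceil$. Then (6.3) yields $G(s)\le\kappa_0s+O(\sqrt s\log s)$. Thus $\limsup G(s)/s\le\kappa_0$. Letting $s_0\to\infty$ along a sequence that attains $\liminf G(s)/s$ proves convergence. The second assertion follows for these two counts.

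For $M=D$, Lemma 6.2 with weights $1-t$ and $t$, together with (d), gives
$$G(s+1)+C\log s\ge G\big((1-t)^\gamma s\big)+G(t^\gamma s).$$
Replace $s$ by $vs-1$, choose $t>0$ with $(1-t)^\gamma v>u$, and use the linear lower bound on $G$ for the last term. □

The following bound will control the tails of log-concave densities. It is a variant of the bounds of Doss and Wellner (2016) and Kim and Samworth (2016), and uses their division into level sets.

LEMMA 6.4. *The log-concave functions $g$ with $0\le g(x)\le He^{-|x-x_0|/h}$ have bracketing entropy at most $C(Hh^{1/r}/\varepsilon)^{1/2}$.*

PROOF. By (c) assume that $H=h=1$ and $x_0=0$. It suffices to consider small $\varepsilon$. Let $R$ be the integer part of a large multiple of $\log(1/\varepsilon)$, and write $g=e^{-\psi}$. For $0\le i<R$ the set $\{i\le\psi<i+1\}$ consists of at most two intervals in $[-i-1,i+1]$. Record the cells of the grid $2^{-R}\mathbb Z$ that contain their endpoints, and remove these cells from the intervals. There are $e^{O(R^2)}$ records, so it suffices to treat the functions with a given record.

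On a remaining interval at level $i$, of length $a_0$, the function $\psi-i$ is convex with values in $[0,1]$. Divide the interval dyadically towards both ends. For $2\le l\le R$ this gives two subintervals of length $a=2^{-l}a_0$ at distance at least $a$ from the ends. On such a subinterval $|\psi'|\le1/a$, so
$$\psi(x+at)-i=y-t+2f(t)$$
with $y\in[0,1]$ and $f\in\mathscr C$. By (b) and (c), the restrictions of the functions $g$ have bracketing entropy at most $C(\sigma_{il}/\varepsilon')^{1/2}$ at every level $\varepsilon'$, where $\sigma_{il}=e^{-i}(2^{1-l}(i+1))^{1/r}$. Choose $\varepsilon'=c\varepsilon\sigma_{il}^{1/2}$, with $c$ so small that these levels add up to at most $\varepsilon/2$. The entropies add up to at most $C\varepsilon^{-1/2}\sum_{i,l}\sigma_{il}^{1/4}$, and the series converges.

Outside the subintervals we have $g\le e^{-R}\wedge e^{-|x|}$, except on a set of measure $O(R^22^{-R})$ determined by the record. One bracket of size $\varepsilon/2$ covers this part. □

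**7. Proof of Theorems 2.1, 2.2, 4.2 and 5.1.** Write $p^{1/r}=\Lambda(\psi)$, where $\Lambda(y)=-y$ if $k=1$ and $\Lambda(y)=e^{-y}$ if $k=2$. Put $w=|\Lambda'(\psi)|$. In both models $\psi^{(k-1)}$ is nondecreasing and
$$J(p)=\int(w\psi^{(k)})^\beta\,dx.$$

We use the following standard facts. Convergence of monotone densities in $d$ implies convergence at the continuity points of the limit. Standardized log-concave densities have a common envelope $Ce^{-c|x|}$ [Kim and Samworth (2016)]. A weak limit of such densities is log-concave, and the convergence holds in total variation and uniformly on closed sets of continuity points of the limit [Cule and Samworth (2010), Schuhmacher, Hüsler and Dümbgen (2011)]. By convexity, the one-sided derivatives of the logarithms then converge at every interior point of the support where the limit is differentiable.

LEMMA 7.1. *For every $p\in\mathscr P$ and $\eta>0$ there is a neighborhood $U$ of $p$ in $\mathscr P$ such that, for large $s$,*
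$$\log M(s^{-k},U)\le G\big((S(p)+\eta)s\big)+\eta s.$$
*The same is true in $\mathscr P_\Theta$.*

PROOF. If $k=1$, let $E=[0,1]$, and set $\psi(0)=-B^{1/r}$ and $\psi(1)=0$ for every member of the model.

If $k=2$, fix $\xi\in(0,1)$ with $(1-\xi)^{-1/2}(S(p)+\eta/2)\le S(p)+\eta$. We choose a compact interval $E$ in the interior of the support, with endpoints at which $\psi$ is differentiable, and a neighborhood $U$, such that the roots restricted to $E^c$ satisfy
$$\log N_{[]}(\xi s^{-2},U|_{E^c})\le\eta s/2.\tag{7.1}$$
The two tails are treated alike, so let $x_0$ be the right endpoint of $E$. By Lemma 6.4 it is enough to bound the roots on $(x_0,\infty)$ by $He^{-(x-x_0)/h}$ with $Hh^{1/r}$ as small as we please. If the support of $p$ is unbounded on the right, this follows from the envelope by taking $x_0$ large. If it ends at $x_1$, take $x_0=x_1-h$ with $h$ small. The roots $g$ in a small neighborhood satisfy $g(x_0+2h)\le e^{-2}g(x_0)$ and $g(x_0)>0$. Log-concavity and the envelope then give the bound with $H$ independent of $h$.

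In both models, partition $E$ at continuity points of $\psi^{(k-1)}$. Let $a_i$ be the lengths of the intervals, $b_i$ the increments of $\psi^{(k-1)}$, and $w_i$ the maxima of $w$. As the mesh tends to zero, the step functions $b_i/a_i$ converge to $\psi^{(k)}$ almost everywhere and are bounded in $L_1$. Their $\beta$th powers are uniformly integrable, because $\beta<1$. Hence
$$\sum_ia_i^{1-\beta}(w_ib_i)^\beta\to\int_E(w\psi^{(k)})^\beta\,dx\le J(p).$$
Fix a partition and $\zeta>0$ such that the numbers $j_i=a_i^{1-\beta}((w_i+\zeta)(b_i+2\zeta))^\beta$ satisfy $(\sum j_i)^\gamma<S(p)+\eta/2$.

Shrink $U$ so that, for $q\in U$, the graph of $\psi_q^{(k-1)}$ over the $i$th interval lies in a fixed box of height $b_i+2\zeta$, and $|\Lambda'(\psi_q)|\le w_i+\zeta$ there. Represent $\psi_q$ by (6.2), and for $k=2$ round its values at the partition points, which are bounded, to $s^{-3}\mathbb Z$. Then (6.1) applies with $A=\mathscr C(j_1,\ldots,j_m)$ and $L=1$. By Lemma 6.2,
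$$\log M(s^{-k},U|_E)\le G\big((S(p)+\eta/2)s\big)+O(\log s).$$
This proves the lemma for $k=1$. For $k=2$ use this bound at level $(1-\xi)s^{-2}$, and combine it with (7.1) by rule (b). □

Call $p\in\mathscr P$ *regular* if $0<\inf p\le\sup p<B$ when $k=1$, and if $\log p$ is Lipschitz on $\mathbb R$ when $k=2$. For regular $p$ let
$$U_\eta(p)=\big\{q\in\mathscr P:|\log(q/p)(x)|\le\eta(1+|x|)\text{ a.e.}\big\}.$$
These sets shrink to $p$ in the distance $d$ as $\eta\to0$, by dominated convergence.

LEMMA 7.2. *For every regular $p$ and $\eta>0$,*
$$\log M(s^{-k},U_\eta(p))\ge G\big((S(p)-\eta)s\big)-O(\log s).$$

PROOF. Assume that $S(p)>\eta$ and let $\zeta>0$ be small. The constants $C$ below depend only on $p$ and $r$. Choose finitely many disjoint open intervals $E_i$ of length at most $\zeta$, on each of which $\psi^{(k-1)}$ oscillates by at most $\zeta$, such that with $w_i=\inf_{E_i}w$,
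$$\sum_i\int_{E_i}(w_i\psi^{(k)})^\beta\,dx\ge J(p)-\zeta.$$
Along the completed graph over $E_i$ cut off consecutive boxes of weight exactly $jw_i^{-\beta}$, until the remaining box has smaller weight. By Hölder's inequality the weight of a box is at least the integral of $(\psi^{(k)})^\beta$ over its base. For small $j>0$ the total number $m$ of full boxes therefore satisfies $mj\ge J(p)-2\zeta$.

Given $f=(f_1,\ldots,f_m)\in\mathscr C^m$, place its components in these boxes, and leave $\psi^{(k-1)}$ unchanged elsewhere. This defines $\psi_f$ with nondecreasing $\psi_f^{(k-1)}$. For $k=2$ we fix the constant of integration by $\psi_f=\psi$ near $-\infty$. The uniform distance between $\psi_f$ and $\psi$ is at most $\zeta$ if $k=1$. If $k=2$ it is at most the total area of the boxes, which is at most $C\zeta$. Hence $\tilde q_f=\Lambda(\psi_f)^r$ satisfies $|\log(\tilde q_f/p)|\le C\zeta$.

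Let $c_f=\int\tilde q_f$. For $k=2$ let $\mu_f,\sigma_f$ be the mean and standard deviation of $\tilde q_f/c_f$, and for $k=1$ put $\mu_f=0$, $\sigma_f=1$. Then $(c_f,\mu_f,\sigma_f)$ is within $C\zeta$ of $(1,0,1)$. By regularity, for small $\zeta$,
$$q_f(x)=\sigma_f\tilde q_f(\mu_f+\sigma_fx)/c_f$$
belongs to $U_\eta(p)$.

We can recover $f$ from the root $g_f$ of $q_f$. If the $l$th box has base $(x,x+a)\subset E_i$, then by (6.2)
$$j^{1/\beta}f_l(t)=w_ia^{1/r}\bigg[\Lambda^{-1}\bigg(\Big(\frac{c_f}{\sigma_f}\Big)^{1/r}g_f\Big(\frac{x+at-\mu_f}{\sigma_f}\Big)\bigg)-\ell_l(t)\bigg].$$
Round $c_f$ to $s^{-3}\mathbb Z$. For $k=2$ also round $\mu_f$, $\sigma_f$ and the $m$ values $\psi_f(x)$ that occur in the $\ell_l$. The right side changes by $O(s^{-3})$ uniformly, since for $k=2$ the functions $\log g_f$ are uniformly Lipschitz. On the relevant range $\Lambda^{-1}$ has Lipschitz constant at most $(1+C\zeta)/w_i$. So for fixed rounded values the right side is a map as in (c) with $L\le1+C\zeta$. By (6.1),
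$$\log M\big((1+C\zeta)s^{-k},\mathscr C(j,\ldots,j)\big)\le\log M(s^{-k},U_\eta(p))+O(\log s).$$
Apply Lemma 6.2 and take $\zeta$ small. □

LEMMA 7.3. *For every $p\in\mathscr P$ there are regular $p^{[m]}\to p$ such that $S(p^{[m]})\to S(p)$ and, for every $p_0\in\mathscr P$, $\limsup K(p^{[m]})\le K(p)$.*

PROOF. For $k=1$ let $g=p^{1/r}$, $b=B^{1/r}$ and $t=1/m$, and let $p^{[m]}$ have root $(g+t)/\|g+t\|$. We have $(g+t)/(b+t)\ge g/b$, strictly on a set of positive measure. Hence $\|g+t\|>(b+t)/b$, which shows that $p^{[m]}$ is regular. The other assertions follow from $1\le\|g+t\|\le1+t$.

For $k=2$ write $p=e^{-\phi}$ with $\phi$ lower semicontinuous, and let $\phi_m$ be its largest $m$-Lipschitz minorant. It agrees with $\phi$ on intervals that exhaust the interior of the support, and continues linearly with slopes $\pm m$ outside them. Since $(1+x^2)p(x)$ is bounded,
$$\int(1+x^2)(e^{-\phi_m}-p)\,dx=O(1/m).$$
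Let $p^{[m]}$ be obtained by normalizing and standardizing $e^{-\phi_m}$. The three corrections are $O(1/m)$, so $\log(p/p^{[m]})\le C(1+|x|)$. Also $p^{[m]}\to p$ on the interior of the support, and hence in $d$. Fatou's lemma gives the assertion on $K$. That on $S$ follows from invariance and monotone convergence. □

PROOF OF THEOREM 2.2. Let $F\subset\mathscr P$ be closed and $\eta>0$. By Lemma 7.1 and compactness, $F$ has a neighborhood $U$ in $\mathscr P$ such that, for large $s$,
$$\log M(s^{-k},U)\le G\big((\sup\nolimits_FS+\eta)s\big)+2\eta s.\tag{7.2}$$
By Lemmas 7.2 and 7.3, every nonempty relatively open $O\subset\mathscr P$ satisfies, for large $s$,
$$\log M(s^{-k},O)\ge G\big((\sup\nolimits_OS-\eta)s\big)-\eta s.\tag{7.3}$$
With Lemma 6.3 and Theorems 3.1 and 4.1 these give (2.3) and (2.4). Applied to a small open neighborhood of one point, they also show that $S$ is upper semicontinuous. Hence $I$ has compact level sets.

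For $A\subset\mathscr Q$ let $n_\varepsilon(A)$ be the number of indices $j$ with $q_j\in A$, and let $A^\delta$ be the closed $\delta$-neighborhood of $A$. We claim that, for all three constructions,
$$n_\varepsilon(A)\le M(\varepsilon,A^{2\varepsilon}\cap\mathscr P),\qquad M(\varepsilon,A\cap\mathscr P)\le n_\varepsilon(A^{2\varepsilon}).\tag{7.4}$$
For balls and brackets, $q_j$ is within $2\varepsilon$ of every member of $\mathscr P$ in the $j$th cell. This gives the second inequality. If the first failed, we could replace the cells with $q_j\in A$ by a minimal cover of $A^{2\varepsilon}\cap\mathscr P$, and obtain a smaller cover of $\mathscr P$. For separated sets the first inequality is clear. If the second failed, we could replace the points in $A^{2\varepsilon}$ by a largest separated subset of $A\cap\mathscr P$, and obtain a larger separated set.

If $F\subset\mathscr Q$ is closed, then by compactness $F^{2\varepsilon}\cap\mathscr P$ eventually lies in any neighborhood of $F\cap\mathscr P$. If $O\subset\mathscr Q$ is open, then each of its points has a neighborhood $A$ with $A^{2\varepsilon}\subset O$ eventually. Since $\Pi_\varepsilon=n_\varepsilon/M(\varepsilon,\mathscr P)$, (2.5) follows from (7.2)–(7.4). □

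PROOF OF THEOREM 2.1. Inequalities (7.2)–(7.4) hold for all three counts. Let $F=\{q:d(q,p_*)\ge\delta\}$. Since $S$ is upper semicontinuous with unique maximizer $p_*$, there are positive $u,v$ with $\sup_{F\cap\mathscr P}S<u<v<S(p_*)$. For every small $\eta$ and large $s$,
$$\log\Pi_\varepsilon(F)\le G(us)-G(vs)+3\eta s.$$
The second assertion of Lemma 6.3 completes the proof. □

PROOF OF THEOREM 4.2. Changes of location and scale preserve $M$ and $S$. In particular $M(\varepsilon,\mathscr P_\Theta)\ge M(\varepsilon,\mathscr P)$. The set $\mathscr P_\Theta$ is compact, $(\mu,\sigma)$ is continuous on it, and (7.2) and (7.4) remain valid. The preceding proof therefore shows that every weak limit point of $\Pi_\varepsilon$ is carried by the location-scale family of $p_*$.

It remains to identify the law of $(\mu,\sigma)$, which we do as in the classical construction of Haar measure. Move each $q_j$ by at most $2\varepsilon$ into $\mathscr P_\Theta$. Let $\nu_\varepsilon$ be the resulting law of $(\mu,\sigma)$, and $\nu$ a limit point. Identify $\mathbb R\times(0,\infty)$ with the affine group, acting on itself from the left.

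Let $A\subset\Theta$ be compact, and let $g$ be a group element with $gA\subset\operatorname{int}\Theta$. Let $A'\subset\Theta$ be a closed neighborhood of $gA$. Apply the first inequality of (7.4), then the invariance of $M$, and then the second inequality. By uniform continuity of $(\mu,\sigma)$ this gives $\nu_\varepsilon(A^\delta)\le\nu_\varepsilon(A')$ for some $\delta>0$ and all small $\varepsilon$. The portmanteau theorem yields $\nu(A)\le\nu(A')$, and hence $\nu(A)\le\nu(gA)$.

If $A$ also lies in the interior, then equality holds by symmetry. The translates of $\nu|_{\operatorname{int}\Theta}$ thus agree on their overlaps, and define a left-invariant measure on the group. This is a multiple of $\sigma^{-2}d\mu\,d\sigma$. Small pieces of $\partial\Theta$ can be translated to null sets in the interior, so $\nu(\partial\Theta)=0$. This determines $\nu$. □

PROOF OF THEOREM 5.1. Let $s_n=\varepsilon_n^{-1/k}$ and
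$$\Sigma_n(A)=\sum_{j:\,q_j\in A}\ \prod_{i=1}^n\frac{q_j}{p_0}(X_i).$$
The posterior mass of $A$ is $\Sigma_n(A)/\Sigma_n(\mathscr Q)$.

Fix $p\in\mathscr P$. For $t>0$ put $K_t=\int p_0\log(p_0/(p+tp_0))$, which increases to $K(p)$ as $t\downarrow0$. If $\int|q-p|\le t^2$, then $\int p_0q/(p+tp_0)\le1+t$. Factor $q/p_0$ into $q/(p+tp_0)$ and $(p+tp_0)/p_0$. Apply Markov's inequality to the sum of the products of the first factors, and the law of large numbers to the second. By (2.4) and (7.4), a small neighborhood $U$ of $p$ in $\mathscr Q$ satisfies, with probability tending to 1,
$$\log\Sigma_n(U)\le(\kappa S(p)+t)s_n-n(K_t-3t).\tag{7.5}$$

Next let $p$ be regular, so that $K(p)<\infty$. Every bracket that meets $U_\eta(p)$ yields a density $q_j\ge(1+\varepsilon_n)^{-r}pe^{-\eta(1+|x|)}$. Lemma 7.2 bounds the number of these brackets from below. Hence, with probability tending to 1,
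$$\log\Sigma_n(\mathscr Q)\ge(\kappa S(p)-C\eta)s_n-n(K(p)+C\eta).\tag{7.6}$$

Let $F=\{q:d(q,\mathscr A)\ge\delta\}$. Suppose first that $\lambda<\infty$, and put $\Phi=\kappa S-\lambda K$, with $\Phi=\kappa S$ if $\lambda=0$. This function is upper semicontinuous, so there are $u,v$ with $\sup_{F\cap\mathscr P}\Phi<u<v<\max_{\mathscr P}\Phi$. Cover $F\cap\mathscr P$ by finitely many neighborhoods as in (7.5). They eventually contain all $q_j\in F$, which gives $\Sigma_n(F)\le e^{us_n}$. By (7.6) and Lemma 7.3, $\Sigma_n(\mathscr Q)\ge e^{vs_n}$. Both bounds hold with probability tending to 1, so the posterior mass of $F$ tends to zero.

If $\lambda=\infty$, then (7.5) gives $\Sigma_n(F)\le e^{-cn}$ in the same way. The bracket containing $p_0$ gives $\Sigma_n(\mathscr Q)\ge(1+\varepsilon_n)^{-rn}=e^{-o(n)}$.

Finally let $p_0$ be uniform and $\lambda<\infty$, so that $\Phi(p_0)=0$. For $k=1$ the density with root proportional to $1-tx$ has $S\ge ct$ and $K=O(t^2)$ as $t\downarrow0$. For $k=2$ standardize the density proportional to $e^{-tx^2}$ on $[-\sqrt3,\sqrt3]$. This widens the support by a factor $1+O(t)$, so $K=O(t)$, while $S\ge c\sqrt t$. In both cases $\Phi>0$ at these densities for small $t$. Hence $p_0$ does not belong to the compact set $\mathscr A$. □
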